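# Learning Rate Annealing Reduces the Cost of Tuning to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates are usually tuned from the outside, by a procedure that launches, stops and resumes training runs and looks only at their losses. We determine, up to constant factors, how much computation the best such procedure needs in stochastic convex optimization over a bounded domain. Suppose that tuned stochastic gradient descent reaches accuracy $\epsilon$ in $n$ steps, that its stepsize is known up to a factor $\rho$, and that losses are measured to within $\delta\epsilon$. Then the optimal number of steps, tuning included, is
$$\Theta\Big(n\Big(1+\log^*\min\{n,\rho\}+\frac{\log\rho}{\log(1/\delta)}\Big)\Big),$$
where $\log^*$ is the iterated logarithm. With accurate losses, the $\log\rho$ overhead of grid search and of preset annealing schedules therefore falls to $\log^*\rho$, and no further. With coarse losses, no adaptive procedure improves on them. The optimal tuner repeatedly anneals and then measures how fast the loss still decreases. We also show that the improvement requires both stepsizes that vary within a run and a bounded domain.

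## 1 Introduction

Much of the computation spent on Stochastic Gradient Descent (SGD) goes into finding its stepsize. If the right value is known up to a factor $\rho$, a geometric grid search costs about $\log\rho$ training runs.

Attia and Koren (2025) showed that annealing makes SGD tolerant of a coarse grid. For convex problems with diameter $D$ and gradient second moment $G^2$, polynomial decay of degree $p$ loses only a factor $\rho^{1/(2p+1)}$ when the stepsize is $\rho$ times too large. The best degree gives error $O(DG\sqrt{\log\rho/T})$ for long horizons $T$. Measured in steps, this single run again costs $\log\rho$ tuned runs.

Grids and schedules are both fixed before training begins. Many tuners instead react to the losses they see. Examples include Bayesian optimization (Snoek et al., 2012), Hyperband (Li et al., 2018), population based training (Jaderberg et al., 2017), and reducing the stepsize on a plateau. How much can such feedback save, and does annealing still matter once it is available?

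We answer these questions in the convex Lipschitz setting of Attia and Koren. A tuner may resume any checkpoint with any stepsize and observe the loss of every iterate. It sees neither the parameters nor the gradients.

### 1.1 Summary of contributions

Let $n=(DG/\epsilon)^2$ be the cost of a tuned run with target accuracy $\epsilon$, and let losses be reported to within $\delta\epsilon$. For this summary, assume that $\rho$ is large and $n\ge\rho$.

- **An annealing tuner.** We construct a tuner whose expected cost is $O(n(\log^*\rho+\log\rho/\log(1/\delta)))$ (Theorem 1). It is given $\epsilon$, but not $D$, $G$ or the optimal value. Its overhead is $O(\log^*\rho)$ whenever $\delta\le\rho^{-c}$ for a constant $c>0$.

- **A matching lower bound.** Both terms are necessary for every randomized tuner (Theorem 2). In particular, exact losses do not make the overhead constant. For constant $\delta$, the $\log\rho$ overhead of preset annealing is optimal among all adaptive tuners.

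- **What the improvement depends on.** Even with exact losses, tuners that use fixed-stepsize runs have overhead $\Omega(\log\log\rho)$ (Theorem 3). If $D$ bounds only the initial distance to a minimizer, every tuner has overhead $\Omega(\log\rho/\log\log\rho)$ (Theorem 4). Attia and Koren list dependence on the diameter as a limitation of their analysis. For tuning from losses, this dependence is inherent.

### 1.2 Overview of approach and key ideas

The tuned stepsize is $\epsilon/G^2$, so the task is to measure $G$ from losses. Consider a *probe*: a run of $K\gg n$ steps with a very small stepsize $\eta$. Unless its starting point is already $\epsilon$-optimal, convexity forces the loss to drop by at least about $\eta G^2$. A steep objective can make the drop much larger, so this alone does not identify $G$.

Annealing removes the steepness. One sweep through all candidate stepsizes, using only $O(K)$ steps in total, leaves a point from which the drop is $O(\eta G^2\log^2\rho)$. A probe after the sweep thus locates $G$ within a polylogarithmic factor. Repeating on the smaller interval gives $\log^*\rho$ rounds.

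For the lower bound, we hide a rarely updated coordinate behind the fluctuations of a second, steeper coordinate. The second coordinate is resolved slowly, so the hidden one is exposed only by stepsizes in a certain window. Each successive window has to be exponentially wider than the last. There is room for $\Omega(\log^*\rho)$ disjoint windows, and each takes $\Omega(n)$ steps to inspect.

### 1.3 Additional related work

**Tuning and parameter-free methods.** Attia and Koren (2024), Khaled and Jin (2024), and Zhao et al. (2026) obtain guarantees for grid search with logarithmic overheads. Lawrence et al. (2025) study the sample complexity of selection by validation loss. The bisection method of Carmon and Hinder (2022) has doubly logarithmic overhead and needs only an initial distance bound, but it reads distances between iterates and gradient norms. AdaGrad (Duchi et al., 2011) and Polyak stepsizes (see Hazan and Kakade, 2019) also read gradient norms. The lower bounds of Carmon and Hinder (2024) concern algorithms with access to stochastic gradients or samples, whereas our tuners may receive exact population losses.

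**Sources of the techniques.** Geometric decay (e.g., Ge et al., 2019) and repeated annealing (Loshchilov and Hutter, 2017) are standard schedules. Allen-Zhu (2018) and Davis and Drusvyatskiy (2018) find nearly stationary points of convex functions by adding regularizers. We use the Moreau envelope, as in the latter work, and compare SGD with the proximal point method (see Güler, 1991). The slope estimate in Lemma 6 is a discrete form of the regularizing effect of gradient flows (Brézis, 1973). Rare large gradients are a known device in lower bounds (Arjevani et al., 2023; Carmon and Hinder, 2024).

## 2 Preliminaries

### 2.1 Problem setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter at most $D$. Let $f:\mathcal X\to\mathbb R$ be convex with minimizer $x^\star$. An oracle $g$ uses fresh randomness in each call and satisfies
$$\nabla f(x):=\mathbb E[g(x)]\in\partial f(x),\qquad \mathbb E\|g(x)\|^2\le G^2 .$$
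In particular, $f$ is $G$-Lipschitz. A point is *$\epsilon$-optimal* if $f(x)-f(x^\star)\le\epsilon$. Define
$$n=(DG/\epsilon)^2,\qquad \eta_\star=\epsilon/G^2 .$$

**Tuners.** A tuner maintains checkpoints, starting with a single point $x_{\rm init}\in\mathcal X$. In each step it chooses a checkpoint $x$ and a stepsize $\eta>0$. This creates the new checkpoint $\Pi_{\mathcal X}(x-\eta g(x))$, where $\Pi_{\mathcal X}$ is Euclidean projection.

For every checkpoint, the tuner observes only a report $\hat f(x)$ with
$$|\hat f(x)-f(x)|\le\delta\epsilon .$$
The errors may depend arbitrarily on the history. The tuner may be randomized. It knows $\epsilon$, $\delta$, and an interval $[\bar\eta/\rho,\bar\eta]$ containing $\eta_\star$.

**Cost of tuning.** The *cost* is the number of steps until an $\epsilon$-optimal checkpoint exists. From then on, the checkpoint with the smallest report is $(1+2\delta)\epsilon$-optimal. Let $\mathsf C(n,\rho,\delta)$ be the infimum over tuners of the worst-case expected cost, over instances of any dimension. Rescaling $x$ and $f$ shows that it does not depend on $\epsilon$ or $\bar\eta$.

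Throughout, $n\ge16$, $\rho\ge1$ and $0\le\delta\le1/2$. Logarithms are in base two, and $\log^*u$ is the number of applications of $\log$ needed to bring $u$ to at most $1$. Put
$$\Phi(n,\rho,\delta)=1+\log^*\min\{n,\rho\}+\frac{\log\rho}{\log(1/\delta)},$$
where the last term is zero for $\delta=0$.

### 2.2 Convergence analysis with a fixed stepsize

Let $x_0,x_1,\dots$ be an SGD run with stepsize $\eta$ and stochastic gradients $g_t$. For every $z\in\mathcal X$,
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\eta\langle g_t,x_t-z\rangle+\eta^2\|g_t\|^2. \tag{1}$$
Summing and using convexity gives
$$\frac1K\sum_{t=0}^{K-1}\mathbb E[f(x_t)-f(z)]\le\frac{\|x_0-z\|^2}{2K\eta}+\frac{\eta G^2}{2}. \tag{2}$$
For $\eta=\eta_\star$ and $K\ge n$, the right-hand side is at most $\epsilon$. This is our tuned baseline.

## 3 Tuning by repeated annealing

**Theorem 1.** *There is a tuner, which does not know $n$, whose expected cost is $O(n\,\Phi(n,\rho,\delta))$.*

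For comparison with fixed-horizon rates, suppose that losses are exact and the loss scale $DG$ is known. Choosing $\epsilon$ accordingly gives error $O(DG\sqrt{(1+\log^*\rho)/T})$ after $T$ steps, with constant probability.

### 3.1 The tuner

Let $\Lambda$ be a sufficiently large absolute integer constant. The tuner works in phases with budgets $K=\Lambda,2\Lambda,4\Lambda,\dots$. It uses three basic operations.

- **Train$(a)$.** Run $K$ steps from $x_{\rm init}$ with stepsize $a/20$.

- **Anneal$(b,h,I)$.** Starting at $x_{\rm init}$, run consecutive stages $i=0,\dots,I$. Stage $i$ has $\lfloor K/h\rfloor$ steps with stepsize $2^{-i}b$.

- **Probe.** Start at the end of an annealing stage and keep its stepsize $\eta$. Take a uniformly random number of steps in $\{0,\dots,K-1\}$, reaching the *base point* $x$. Run $K$ more steps from $x_0=x$ and return
$$\hat d=\hat f(x)-\frac1K\sum_{t=0}^{K-1}\hat f(x_t).$$

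If $K\ge\Lambda n$ and $a\le\eta_\star\le2a$, then (2) bounds the expected average error of Train$(a)$ by $20\epsilon/\Lambda+\epsilon/40\le\epsilon/20$. By Markov's inequality,
$$\Pr[\text{Train}(a)\text{ produces an }\epsilon\text{-optimal point}]\ge19/20. \tag{3}$$

The main routine narrows an interval $[a,Ra]$ that is believed to contain $\eta_\star$.

**Refine$(a,R)$.** Repeat the following round.

1. Set $L=\lceil\log(\Lambda R)\rceil$. If $L<\Lambda$, call Train$(2^ia)$ for $i=0,\dots,L$ and stop.
2. Call Train$(a)$.
3. Call Anneal$(Ra,L,L)$ and probe its last stage, whose stepsize is $\eta=2^{-L}Ra$.
4. If $\hat d\le0$, stop. Otherwise set $a\leftarrow\max\{2a,\epsilon\eta/\hat d\}$ and $R\leftarrow\min\{L,K\}^3$.

Refine needs precision of order $1/R$. When the initial interval is too wide for the available precision, we first shorten it. Let $h=\lfloor\frac14\log(1/\delta)\rfloor$, with $h=\infty$ if $\delta=0$.

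**Scan.** Set $J=\lceil(\log\rho)/h\rceil+1$ and call Anneal$(\bar\eta,h,Jh)$. For $j=1,\dots,J$, probe stage $jh$, whose stepsize is $\zeta_j=2^{-jh}\bar\eta$. Return $a=2^h\zeta_j$ for the largest $j$ whose probe gives $\hat d\ge4^{-h}\epsilon$. If there is none, end the phase.

A phase now proceeds as follows.

- If $h<\Lambda$, call Train$(2^{-i}\bar\eta)$ for $i=0,\dots,\lceil\log\rho\rceil$.
- If $h\ge\Lambda$ and $\rho\le4^h$, call Refine$(\bar\eta/\rho,\rho)$.
- Otherwise, obtain $a$ from Scan and call Refine$(a,4^h)$.

### 3.2 Proof of Theorem 1

For a probe with stepsize $\eta$ and base point $x$, let $d$ be the value of $\hat d$ computed with true losses. Define
$$\Delta=\max_{z\in\mathcal X}\Big\{f(x)-f(z)-\frac{\|x-z\|^2}{2K\eta}\Big\},\qquad M=\frac{\Delta}{\eta G^2},\qquad Z=\frac{d}{\eta G^2}.$$
Thus $M$ measures the decrease available near $x$, and $Z$ the decrease obtained. Lipschitz continuity gives $0\le M\le K/2$.

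The first lemma bounds the decrease that remains available after annealing. It is proved in Appendix A.

**Lemma 1.** *Let $K\ge n$, $b\ge\eta_\star$ and $h\ge1$. A probe of a stage of Anneal$(b,h,I)$ with stepsize $\eta\le\eta_\star$ satisfies*
$$\mathbb E M\le27h\big(h+\log(\eta_\star/\eta)\big).$$

The second says that a probe measures $M$. It is proved in Appendix B.

**Lemma 2.** *Conditionally on the history up to the base point $x$:*

1. $\mathbb E Z_+\le7M+1$.
2. *If $M\ge1$, then $\Pr[Z<M/2]\le162/M$.*
3. *If $x$ is not $\epsilon$-optimal, then $M\ge\frac12\min\{\eta_\star/\eta,K/n\}$.*

These yield the following guarantees, proved in Sections 3.3 and 3.4.

**Lemma 3.** *Refine$(a,R)$ always uses $O(K(1+\log^*\min\{K,R\}))$ steps. If $K\ge\Lambda n$, $a\le\eta_\star\le Ra$ and $4\Lambda\delta R\le1$, it produces an $\epsilon$-optimal point with probability at least $0.9$.*

**Lemma 4.** *Let $\Lambda\le h<\infty$. Scan always uses $O(KJ)$ steps. If $K\ge\Lambda n$, then with probability at least $0.9$ it produces an $\epsilon$-optimal point or returns $a$ with $a\le\eta_\star\le4^ha$.*

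*Proof of Theorem 1.* Every call to Refine has $R\le\min\{\rho,4^h\}$ and $h\ge\Lambda$. Since $\delta\le16^{-h}$, it satisfies $4\Lambda\delta R\le1$. The grid is used only when $\log(1/\delta)=O(1)$. Hence a phase costs $O(K\Phi(K,\rho,\delta))$ in all three cases.

By (3) and Lemmas 3 and 4, each phase with $K\ge\Lambda n$ succeeds with conditional probability at least $3/4$. Let $K_0<2\Lambda n$ be the first such budget. Earlier phases cost $O(K_0\Phi(K_0,\rho,\delta))$ in total. Also,
$$\Phi(2^iK_0,\rho,\delta)\le\Phi(n,\rho,\delta)+O(1+i).$$
The expected cost is therefore at most a constant times
$$\sum_{i\ge0}4^{-i}\,2^iK_0\big(\Phi(n,\rho,\delta)+1+i\big)=O(n\,\Phi(n,\rho,\delta)).\qquad\square$$

### 3.3 Proof of Lemma 3

Index the variables by the round, and put $\ell_i=\min\{L_i,K\}$. A round that passes step 1 has $\ell_i\ge\Lambda$, so
$$\ell_{i+1}\le L_{i+1}\le1+4\log\ell_i\le\ell_i/2. \tag{4}$$
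There are thus $O(1+\log^*\min\{K,R\})$ rounds, each costing $O(K)$ steps.

Write $u_i=\eta_\star/a_i$. Call round $i$ *live* if it is reached, all earlier rounds are live, $L_i\ge\Lambda$, and $2<u_i\le R_i$. In a live round, the probe stepsize satisfies $\Lambda\le\eta_\star/\eta\le2^{L_i}$. Set $\hat Z_i=\hat d/(\eta G^2)$. Since $L_i$ decreases,
$$|\hat Z_i-Z_i|\le2\delta\,2^{L_i}\le4\Lambda\delta R_1\le1 .$$
When $\hat Z_i>0$, the update in step 4 reads
$$u_{i+1}=\min\{u_i/2,\hat Z_i\}. \tag{5}$$
The next interval therefore contains $\eta_\star$ provided that $1\le\hat Z_i\le\ell_i^3$. We bound the probabilities of the two possible violations.

**Measurements that are too large.** Condition on the start of a live round. Lemma 1 and the bound $M_i\le K/2$ give $\mathbb EM_i\le54\ell_i^2$. By Lemma 2, $\mathbb E(\hat Z_i)_+\le380\ell_i^2$, so
$$\Pr[\hat Z_i>\ell_i^3]\le380/\ell_i.$$
By (4), these probabilities sum to at most $760/\Lambda$.

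**Measurements that are too small.** Suppose that the base point of a live round is not $\epsilon$-optimal. Then $M_i\ge\Lambda/2$. The event $\hat Z_i<1$ implies $Z_i<2\le M_i/2$, and has conditional probability at most $162/M_i$.

To sum these probabilities, we show that few rounds have small $M_i$. For an integer $l\ge0$, let $N_l$ count the live rounds with $M_i\le2^l$. In each such round, Lemma 2 and Markov's inequality give $\hat Z_i\le2^{l+5}$ with conditional probability at least $1/2$. Once this happens, either Refine stops or (5) leaves at most $l+4$ further live rounds. Hence $\mathbb EN_l\le l+6$.

Grouping the rounds by $M_i\in(2^{l-1},2^l]$ bounds the total probability by
$$\sum_{l:\,2^l\ge\Lambda/2}324\cdot2^{-l}(l+6)=O\Big(\frac{\log\Lambda}{\Lambda}\Big).$$

For large $\Lambda$, the two kinds of error together have probability at most $1/20$. Without them, either a base point is $\epsilon$-optimal, or the first round that is not live has $1\le u_i\le R_i$. That round has $L_i<\Lambda$ or $u_i\le2$. In both cases it calls Train with an argument in $[\eta_\star/2,\eta_\star]$, and (3) completes the proof. $\square$

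### 3.4 Proof of Lemma 4

The annealing run and the $J$ probes cost $O(KJ)$ steps. Let $j_0\in\{1,\dots,J\}$ be the index with $\zeta_{j_0}/\eta_\star\in(2^{-2h},2^{-h}]$. Every probe has
$$|\hat d-d|\le2\delta\epsilon\le4^{-h}\epsilon/2 .$$

Suppose that the base point of probe $j_0$ is not $\epsilon$-optimal. By Lemma 2, $Z\ge2$ with probability at least $1-324/\Lambda$. Then $d=Z\epsilon\zeta_{j_0}/\eta_\star\ge2\cdot4^{-h}\epsilon$, so this probe reaches the threshold.

For $c\ge2$, probe $j_0+c$ can reach the threshold only if $Z\ge2^{(c-1)h-1}$. Lemmas 1 and 2 give $\mathbb EZ_+\le190(c+3)h^2$ for this probe. By Markov's inequality, the probability that any of these probes reaches the threshold is $O(h^22^{-h})$.

For large $\Lambda$, the exceptional events have probability at most $0.1$. Outside them, unless an $\epsilon$-optimal point was found, Scan selects $j_0$ or $j_0+1$. Either choice gives $a/\eta_\star\in(4^{-h},1]$. $\square$

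## 4 Lower bound for all tuners

**Theorem 2.** *It holds that $\mathsf C(n,\rho,\delta)=\Omega(n\,\Phi(n,\rho,\delta))$, even for tuners that know $n$. Consequently,*
$$\mathsf C(n,\rho,\delta)=\Theta\Big(n\Big(1+\log^*\min\{n,\rho\}+\frac{\log\rho}{\log(1/\delta)}\Big)\Big).$$

We normalize $\epsilon=\bar\eta=1$ and prove the terms separately.

It is convenient to specify the dynamics first and choose the geometry afterwards. A *system* consists of a product $\mathcal Z=\prod_b\mathcal Z_b$ of compact convex blocks, a convex loss $F$ with chosen subgradients $\nabla F$, a starting point, and a random velocity $v(z)$. Its step is $z\mapsto\Pi_{\mathcal Z}(z-\eta v(z))$.

**Lemma 5.** *Given a system and weights $\lambda_b>0$, put*
$$V=\sup_z\sum_b\lambda_b\,\mathbb E\|v_b(z)\|^2,\qquad B=\sup_z\sum_b\frac{\|\nabla_bF(z)-\lambda_b\mathbb Ev_b(z)\|^2}{\lambda_b}.$$
*For every $q\in(0,1]$, there is an instance with squared distances $\sum_b\lambda_b\|z_b-z_b'\|^2$ and oracle second moment at most $2V+2B/q$. On this instance, each SGD step is a step of the system with the same loss, except on an independent event of probability $q$. If $B=0$, there is no exception and the second moment is at most $V$.*

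*Proof.* Set $x_b=\sqrt{\lambda_b}\,z_b$ and $f(x)=F(z)$. With an independent $\chi\sim\mathrm{Bernoulli}(q)$, define
$$g_b=\sqrt{\lambda_b}\,v_b+\frac\chi q\cdot\frac{\nabla_bF-\lambda_b\mathbb Ev_b}{\sqrt{\lambda_b}}.$$
This oracle is unbiased and obeys the stated moment bounds. Projection acts blockwise and commutes with scaling a block. The two steps therefore agree when the second term vanishes. $\square$

**The hidden block.** This block is a coordinate $w\in[-2,2]$ with loss $|w|$ and initial value $2$. With probability $p$ it *fires*, with velocity $H\operatorname{sgn}(w)$, where $\operatorname{sgn}(0)=1$. Otherwise its velocity is zero. With weight $1/(pH)$, it contributes $H$ to $V$, nothing to $B$, and $16/(pH)$ to the squared diameter.

A firing maps $|w|$ to $\min\{\big||w|-\eta H\big|,2\}$. It lowers $|w|$ by at most $\eta H$, and it resets $|w|$ to $2$ if $\eta H\ge4$.

### 4.1 The cost of imprecise losses

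Use the hidden block alone, with $p=16/n$ and $1\le H\le\rho$. This is an admissible instance with $G^2=H$ and $D^2=n/H$. Waiting for the first firing already gives $\mathsf C\ge n/16$.

For $\delta>0$, let
$$m=1+\Big\lfloor\frac{\log\rho}{\log(4/\delta)}\Big\rfloor,\qquad H_j=(4/\delta)^{j-1}\quad(1\le j\le m).$$
Report the value $2$ whenever $|w|\ge2-\delta$, and the true loss otherwise. Let $\eta_1,\eta_2,\dots$ be the tuner's stepsizes when every report equals $2$. They depend only on its own randomness. Define
$$\phi_j(\eta)=\min\{1,\eta H_j/\delta\}\cdot\mathbf 1\{\eta H_j<4\}.$$
The spacing of the $H_j$ gives $\sum_j\phi_j(\eta)\le1+\sum_{i\ge0}4^{-i}<3$. For $N=\lfloor m/(6p)\rfloor$, some $j$ therefore satisfies
$$p\,\mathbb E\sum_{t\le N}\phi_j(\eta_t)\le\tfrac12 .$$

Take $H=H_j$. With probability at least $1/2$, the sum of $\phi_j(\eta_t)$ over firing steps $t\le N$ is below $1$. The firings that do not reset the block then lower $|w|$ by less than $\delta$ in total. By induction, every report equals $2$ and no checkpoint is $1$-optimal. Thus
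$$\mathsf C\ge\frac{N+1}2=\Omega\Big(n\Big(1+\frac{\log\rho}{\log(1/\delta)}\Big)\Big).$$

### 4.2 The construction for exact losses

Exact reports are allowed for every $\delta$, so it remains to prove the bound $\Omega(n\log^*\min\{n,\rho\})$ for $\delta=0$. For a large integer $m$, set
$$p=\frac{400}n,\qquad q=\frac pm,\qquad N=\Big\lfloor\frac m{100p}\Big\rfloor,\qquad r=\frac1{m^2}. \tag{6}$$
Starting from $H_1=3m$, define
$$Q_i=(mH_i)^2,\qquad A_i=mQ_i,\qquad \kappa_i=rA_i^{-A_i},\qquad\theta_i=\frac{\kappa_i}{2mH_i},$$
$$e_i=\frac{\theta_ir}{A_i^2},\qquad\tau_i=\frac{e_i}{A_iH_i},\qquad H_{i+1}=\frac4{\tau_i}.$$
The *windows* $(\tau_i,4/H_i)$ are disjoint, and $\theta_i$ lies in the $i$-th window.

For large $m$,
$$H_{i+1}=8m^5H_i^2A_i^{A_i+3}\le2^{2^{H_i}},$$
so $\log^*H_{m+1}\le3m$. We may therefore choose $m=\Omega(\log^*\min\{n,\rho\})$ with $H_{m+1}\le\min\{n,\rho\}$. This ensures $pQ_m\le1$ and $16H_m\le\rho$. Bounded values of $\log^*\min\{n,\rho\}$ are covered by $\mathsf C\ge n/16$.

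There are $m$ *levels*. In each step, level $i$ is independently *active* with probability $pQ_i$. An activation is *strong* with conditional probability $1/Q_i$. An inactive level has zero velocity. Each level consists of two blocks.

- **A mask** $z_i\in[-r,r]$, with loss $|z_i|$ and initial value $r$. When active, its velocity is $\xi\operatorname{sgn}(z_i)$. Here $\xi$ is uniform on $[0,mH_i]$ for a strong activation, and uniform on $[0,1]$ otherwise.

- **A register**, which is a product of $A_i$ balls of radius $r/A_i$ centered at the origin of $\mathbb R^3$. All its points start at the centers, and its loss is the sum of their first coordinates. When active, the first point still at its center, if any, has velocity $(r/A_i)U$. The vector $U$ is independent and uniform on the unit sphere. All other points have zero velocity.

A coordinate of $U$ is uniform on $[-1,1]$. Thus, while an unused ball remains, an activation changes the register's loss by a variable that is uniform on
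$$[-a,a],\qquad a=\min\{\eta,1\}\,r/A_i. \tag{7}$$

The *null system* consists of all $m$ levels, and its loss is $2$ plus the sum of their losses. *System $j$* replaces this constant $2$ by a hidden block with $H=H_j$. That block fires exactly when level $j$ has a strong activation, which has probability $p$.

**System $j$ gives an admissible instance.** Put $W=m^2/(pH_j)$. Give mask $i$ the weight $\min\{1/(pQ_i\mathbb E\xi),W\}$, and register $i$ the weight $A_iW$. Here moments of $\xi$ are conditional on activation, so $\mathbb E\xi\ge1/2$ and $\mathbb E\xi^2\le2/3$. The blocks contribute at most the following amounts.

| Block | $V$ | $B$ | Squared diameter |
|---|---|---|---|
| Hidden | $H_j$ | $0$ | $16/(pH_j)$ |
| Each mask | $4/3$ | $1/W$ | $4r^2W$ |
| Each register | $mr^2/H_j$ | $1/W$ | $4r^2W$ |

Hence $V\le2H_j$ and $B/q\le2H_j$, and the squared diameter is at most $(16+8/m)/(pH_j)$. Lemma 5 gives an instance with
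$$G^2=16H_j,\qquad D^2=\frac{25}{pH_j}. \tag{8}$$
It has $D^2G^2=n$ and $\eta_\star\in[1/\rho,1]$, as required.

### 4.3 Completing the proof of Theorem 2

Run the tuner for $N$ steps on the null system. Since the windows are disjoint, some window $j$ contains at most $N/m$ of its stepsizes in expectation. Fix this $j$ and drop its subscript. Let $u$ denote the loss of mask $j$.

Consider three bad events in the null run.

1. Level $j$ has a strong activation at a stepsize in $(\tau,4/H)$. This has probability at most $pN/m\le0.01$.

2. Level $j$ is active more than $A$ times. This has probability at most $NpQ/A\le0.01$.

3. An activation takes the mask loss from $u$ to less than $u/A$. This requires $|u-\eta\xi|<u/A$. If $\eta\xi$ is uniform on $[0,c]$, the probability is zero unless $c\ge u/2$, and is then at most $4/A$. The total probability is at most $4NpQ/A\le0.04$.

Until a bad event occurs, every checkpoint has $u\ge\kappa$, and every activation finds an unused ball.

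We couple this run with a run on system $j$, whose mask loss we denote by $u'$. The runs share the tuner's randomness, all activation indicators and types, and all variables of the other levels. We maintain the following invariant.

> Corresponding checkpoints have equal total loss. If the path from the starting point to a checkpoint has $k$ strong activations of level $j$, then $|u-u'|\le k\tau H$ and $2-|w|\le k\tau H$.

Before a bad event, both bounds are at most $A\tau H=e\le\kappa/2$. Equal losses make the tuner choose the same checkpoint and stepsize in both runs. A step in which level $j$ is inactive preserves the invariant. For an active step without a bad event, there are two cases.

**Case 1: $\eta\le\theta$.** Each mask moves by at most $\theta mH=\kappa/2$, while $u,u'\ge\kappa/2$. Their losses therefore decrease by exactly $\eta\xi$ and $\eta\xi'$, where $\xi'$ is the variable used in system $j$. Use the same $U$ in both runs. If the activation is not strong, take $\xi'=\xi$.

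If it is strong, then $\eta\le\tau$, and the hidden loss decreases by exactly $\eta H$. Take
$$\xi'=(\xi-H)\bmod mH,$$
which has the correct uniform law. Except with probability $1/m$, we have $\xi'=\xi-H$. The mask then compensates exactly for the hidden decrease, and the invariant is preserved.

**Case 2: $\eta>\theta$.** Take $\xi'=\xi$. The map $u\mapsto\min\{|u-\eta\xi|,r\}$ is $1$-Lipschitz, so $|u-u'|$ does not increase. If the activation is strong, then $\eta\ge4/H$ and $|w|$ resets to $2$. Otherwise $w$ is unchanged. Both inequalities of the invariant persist.

The quantity $(u+2)-(u'+|w|)$ changes by some $c$ with $|c|\le4e$, and $c$ does not depend on $U$. Let $Y$ be the null register's increment, which is uniform on the interval (7). Define the other register's increment $Y'$ by shifting $Y$ by $c$ cyclically in this interval. Draw its direction from the appropriate conditional law given $Y'$. This preserves its distribution.

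The total losses agree whenever $Y'=Y+c$. This fails with probability at most
$$\frac{|c|}{2a}\le\frac{2eA}{\theta r}=\frac2A .$$

After any bad event or coupling failure, continue the runs independently. The two cases fail with total probability at most
$$N\Big(\frac pm+\frac{2pQ}A\Big)\le0.03 .$$
The exception in Lemma 5 adds at most $Nq\le0.01$, and the bad events add at most $0.06$.

Thus, with probability at least $0.9$, the invariant holds for $N$ steps on the admissible instance. Its loss is separable, so every checkpoint has error at least $|w|\ge2-e>1$. The expected cost is at least $0.9(N+1)=\Omega(nm)$. Together with Section 4.1 and Theorem 1, this proves Theorem 2. $\square$

## 5 Fixed stepsizes and unbounded domains

In this section losses are exact, and $\bar\rho=\min\{n,\rho\}$ exceeds a suitable absolute constant.

A *fixed-stepsize tuner* uses a single stepsize along each path from $x_{\rm init}$. It may still choose, interleave and abandon runs adaptively, using their entire loss curves.

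**Theorem 3.** *Every fixed-stepsize tuner has worst-case expected cost $\Omega(n\log\log\bar\rho)$.*

Next, drop the diameter bound and require only $\|x_{\rm init}-x^\star\|\le D$. By (2), tuned SGD still costs $O(n)$ steps, and grid search costs $O(n\log\rho)$.

**Theorem 4.** *If $D$ bounds only the initial distance to a minimizer, every tuner has worst-case expected cost $\Omega(n\log\bar\rho/\log\log\bar\rho)$.*

For $n\ge\rho$, grid search is then optimal among all tuners up to a factor $\log\log\rho$. Both proofs are in Appendix C.

## 6 Conclusion and limitations

We have characterized the cost of tuning projected SGD from its losses. At coarse precision, a preset annealing schedule has the optimal overhead. At fine precision, annealing lets the tuner measure the right stepsize, and the optimal overhead is the iterated logarithm.

Our cost counts gradient steps and treats validation as free, apart from its precision. The constants have not been optimized, and we make no empirical claims. The tuner is given a target accuracy, so the result does not settle the fixed-budget problem in which the loss scale is also unknown. The lower bounds use rare large gradients, as the second-moment assumption permits, and we do not know whether the $\log^*$ term persists for almost surely bounded gradients. Momentum and the evaluation of averaged iterates are outside the model.

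## Appendix A. The effect of annealing on the slope

Define the *slope* $s(y)$ as the least $s\ge0$ such that
$$f(y)-f(z)\le s\|y-z\|\quad\text{for all }z\in\mathcal X.$$
Then $s(y)\le G$ and $s(x^\star)=0$.

**Lemma 6.** *Run $k\ge1$ steps of SGD with stepsize $\eta$ from a fixed point $x_0$, and put $S=k\eta$.*

1. *For every $w\in\mathcal X$ and $t\le k$,*
$$\mathbb E\|x_t-w\|^2\le2\|x_0-w\|^2+2S\eta G^2+2S^2s(w)^2 .$$
2. *There is a point $y$, determined by $x_0,k,\eta$, such that $\mathbb E\|x_k-y\|^2\le S\eta G^2$ and, for every $w\in\mathcal X$,*
$$s(y)^2\le s(w)^2+\|x_0-w\|^2/S^2 .$$

*Proof.* For any $y_0\in\mathcal X$, define the proximal point sequence
$$y_t=\operatorname*{argmin}_{z\in\mathcal X}\Big\{f(z)+\frac{\|z-y_{t-1}\|^2}{2\eta}\Big\},\qquad v_t=\frac{y_{t-1}-y_t}\eta .$$
Optimality gives $f(z)\ge f(y_t)+\langle v_t,z-y_t\rangle$ for $z\in\mathcal X$. Equivalently,
$$2\eta(f(y_t)-f(z))\le\|y_{t-1}-z\|^2-\|y_t-z\|^2-\eta^2\|v_t\|^2. \tag{9}$$
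Taking $z=y_{t-1}$ and using the definition of the slope, we obtain
$$f(y_{t-1})-f(y_t)\ge\eta\|v_t\|^2,\qquad s(y_t)\le\|v_t\|\le s(y_{t-1}). \tag{10}$$

Apply (1) with $z=y_{t+1}$, and then (9) at time $t+1$ with $z=x_t$:
$$\begin{aligned}
\mathbb E[\|x_{t+1}-y_{t+1}\|^2\mid x_t]&\le\|x_t-y_{t+1}\|^2+2\eta(f(y_{t+1})-f(x_t))+\eta^2G^2\\
&\le\|x_t-y_t\|^2+\eta^2G^2 .
\end{aligned}$$
Consequently,
$$\mathbb E\|x_t-y_t\|^2\le\|x_0-y_0\|^2+t\eta^2G^2. \tag{11}$$

For part 1, take $y_0=w$. By (10), $\|y_t-w\|\le Ss(w)$, and (11) gives the claim.

For part 2, take $y_0=x_0$ and $y=y_k$. The distance bound is (11). By (10),
$$\|v_t\|\ge\|v_k\|,\qquad f(y_t)\ge f(y)+(k-t)\eta\|v_k\|^2 .$$
Summing (9) with $z=w$ over $t=1,\dots,k$ now gives
$$\begin{aligned}
S^2\|v_k\|^2&\le\|x_0-w\|^2-\|y-w\|^2+2S(f(w)-f(y))\\
&\le\|x_0-w\|^2-\|y-w\|^2+2Ss(w)\|y-w\|\\
&\le\|x_0-w\|^2+S^2s(w)^2 .
\end{aligned}$$
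Since $s(y)\le\|v_k\|$, the claim follows. $\square$

*Proof of Lemma 1.* Let $k=\lfloor K/h\rfloor$. If $k=0$, then $M\le K/2<h$ and we are done. Otherwise $k\ge K/(2h)$.

Write $\eta_j=2^{-j}b$, and let $i$ be the probed stage. Let $y^{(j)}$ be the point that part 2 of Lemma 6 assigns to stage $j$. Let $i_0$ be the last index with $\eta_{i_0}\ge\eta_\star$. Then $0\le i-i_0\le1+\log(\eta_\star/\eta)$.

Taking $w=x^\star$ in stage $i_0$ gives
$$s(y^{(i_0)})^2\le\frac{D^2}{(k\eta_\star)^2}=\frac{nG^2}{k^2}.$$
Taking $w=y^{(j-1)}$ in each later stage gives
$$\mathbb Es(y^{(j)})^2\le\mathbb Es(y^{(j-1)})^2+\frac{k\eta_{j-1}^2G^2}{(k\eta_j)^2}=\mathbb Es(y^{(j-1)})^2+\frac{4G^2}k .$$
For $y=y^{(i)}$, it follows that
$$\sigma:=\frac{K\,\mathbb Es(y)^2}{G^2}\le4h^2+8h\big(1+\log(\eta_\star/\eta)\big).$$

Put $S=K\eta$ and $\nu=\eta G^2$. The endpoint $x'$ of stage $i$ satisfies $\mathbb E\|x'-y\|^2\le S\nu$. The base point $x$ is a uniformly random one of the first $K$ points of a run from $x'$. Applying (2) and part 1 of Lemma 6 conditionally on $x'$ and $y$ yields
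$$\mathbb E[f(x)-f(y)]\le\nu,\qquad\mathbb E\|x-y\|^2\le(4+2\sigma)S\nu .$$

Finally, $f(y)-f(z)\le s(y)(\|x-y\|+\|x-z\|)$ for all $z\in\mathcal X$. Young's inequality then gives
$$\Delta\le f(x)-f(y)+\frac{\|x-y\|^2}{2S}+Ss(y)^2 .$$
Thus $\mathbb EM\le3+2\sigma\le27h(h+\log(\eta_\star/\eta))$. $\square$

## Appendix B. Proof of Lemma 2

Put $S=K\eta$ and $\nu=\eta G^2$. Let $z$ attain the maximum defining $\Delta$, and set $\alpha=\|x-z\|^2/S$. Then $f(x)-f(z)=\Delta+\alpha/2$.

Applying (10) to one proximal step of size $S$ gives $\alpha\le2\Delta$ and $Ss(z)^2\le\alpha$. By part 1 of Lemma 6,
$$\mathbb E\|x_t-z\|^2\le S(8\Delta+2\nu)\qquad(t\le K). \tag{12}$$

**Part 1.** Since $f(z)-f(x_t)\le s(z)\|x_t-z\|$,
$$f(x)-f(x_t)\le\Delta+\alpha+\frac{\|x_t-z\|^2}{2S}.$$
The right-hand side is nonnegative. Averaging and using (12) gives $\mathbb Ed_+\le7\Delta+\nu$.

**Part 2.** Summing (1) and using convexity gives $d\ge\Delta-P-Y$, where
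$$P=\frac\eta{2K}\sum_{t<K}\|g_t\|^2,\qquad Y=\frac1K\sum_{t<K}\langle\nabla f(x_t)-g_t,x_t-z\rangle .$$
We have $\mathbb EP\le\nu/2$. The terms of $Y$ are martingale differences, so (12) gives $\mathbb EY^2\le\nu(8\Delta+2\nu)$. For $M\ge1$, the inequalities of Markov and Chebyshev yield
$$\Pr[d<\Delta/2]\le\Pr[P>\Delta/4]+\Pr[Y>\Delta/4]\le\frac2M+\frac{16(8M+2)}{M^2}\le\frac{162}M .$$

**Part 3.** Evaluate the maximum defining $\Delta$ at $x+\beta(x^\star-x)$, with $\beta=\min\{1,S\epsilon/D^2\}$. This gives
$$\Delta\ge\beta\epsilon-\frac{\beta^2D^2}{2S}\ge\frac{\beta\epsilon}2 .$$
Dividing by $\nu$ proves the claim. $\square$

## Appendix C. Proofs of Section 5

### C.1 Proof of Theorem 3

Use the systems of Section 4.2, with the recursion changed to
$$\tau_i=\frac r{mH_iA_i},\qquad H_{i+1}=\frac4{\tau_i}=4m^6H_i^3\le H_i^9 .$$
Now $H_{m+1}\le\bar\rho$ permits $m=\Omega(\log\log\bar\rho)$. The verification of admissibility is unchanged. Choose $j$ as in Section 4.3 and exclude its first two bad events.

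Consider a path with stepsize $\eta\le\tau_j$. In either system, mask $j$ moves by at most $A_j\tau_jmH_j=r$ in total, so it never crosses zero. The hidden loss decreases by at most $A_j\tau_jH_j=r/m<1$. The coupling of Case 1 therefore applies along the entire path. Over all such paths, it fails with probability at most $Np/m\le0.01$.

On a path with $\eta>\tau_j$, every firing has $\eta\ge4/H_j$. Hence $|w|=2$ throughout, and identical randomness gives identical losses.

Including the bad events and the exception in Lemma 5, the total failure probability is at most $0.04$. Otherwise no $1$-optimal checkpoint appears in $N$ steps. The expected cost is $\Omega(nm)$. $\square$

### C.2 Proof of Theorem 4

Keep the normalization $\epsilon=\bar\eta=1$ and the parameters (6). Set
$$H_i=(2m^3)^i,\qquad\gamma_i=pH_i .$$
Choose $m=\Omega(\log\bar\rho/\log\log\bar\rho)$ with $400H_m\le\bar\rho$. Then all $\gamma_i\le1$. The loss of system $j$ is the sum of the following parts.

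For each $i\ne j$, there is a coordinate $z_i\in[0,r]$ with loss $z_i$, initial value $r$, and constant velocity $\gamma_i$. Its weight is $\min\{1/\gamma_i,m^2/\gamma_j\}$.

There are also three coordinates
$$(a,w,c)\in[0,2+r]\times[0,2]\times[0,2],$$
with loss $\max\{a,w,c\}$, initial value $(2+r,2,0)$, and weights $1/\gamma_j$, $1/\gamma_j$, $m/\gamma_j$. Call the largest of the three the *leader*, breaking ties in favor of $c$ and then $w$. Choose the leader's unit vector as the subgradient. The velocities are as follows.

- If $a$ leads, its velocity is $\gamma_j$. Otherwise it is zero.
- If $w$ leads, it fires with probability $p$, with velocity $H_j$. Otherwise its velocity is zero.
- The velocity of $c$ is always $-\gamma_j/m$.

Each $z_i$ contributes at most $1$ to $V$ and $\gamma_j/m^2$ to $B$. The last three coordinates contribute at most $H_j+2$ to $V$ and $4\gamma_j/m$ to $B$. Hence $V\le2H_j$ and $B/q\le5H_j$.

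The origin is a minimizer. Its squared distance from the starting point is at most
$$\frac{9+4+m^3r^2}{\gamma_j}\le\frac{14}{\gamma_j}.$$
Lemma 5 therefore gives an instance with the parameters (8), where $D$ now bounds the initial distance.

Consider a checkpoint whose path has total stepsize $S$ and no firing. Its loss is
$$2+\sum_{i=1}^m(r-\gamma_iS)_+, \tag{13}$$
which does not depend on $j$. At this checkpoint, $w$ leads exactly when
$$S\in[r/\gamma_j,\,2m/\gamma_j).$$
These intervals are disjoint for different $j$.

Run the tuner for $N$ steps with the reports (13). For some $j$, the expected number of steps starting in the $j$-th interval is at most $N/m$. On instance $j$, the interaction is the same until a firing or an exception of Lemma 5 occurs. The probability of either within $N$ steps is at most $pN/m+Nq\le0.02$.

Otherwise every checkpoint has loss at least $2$, while the optimal value is $0$. The expected cost is thus at least $0.98(N+1)=\Omega(nm)$. $\square$
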